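# Robust and Efficient Imputation for Arbitrary Subsequent Analyses with a Diverging Number of Confounders

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask whether $n$ chart-reviewed outcomes, together with predictions from surrogates, can be turned into a larger set of binary outcomes on which every analysis is valid without correction. The outcome follows a logistic model with $p$ covariates, and the predictions leave a fraction $\kappa$ of its variance unexplained. No model is assumed for the surrogates or the treatment. For a large cohort and $p\le\kappa n^{1-\epsilon}$, we construct a polynomial-time imputation that returns nearly $n/\kappa$ labels, within vanishing total variation distance of the same number of real chart reviews. The factor $1/\kappa$ cannot be improved. With more covariates, the best possible number of labels is $n^2/p$ up to a factor $n^{o(1)}$, until it falls to $n$ at $p\approx n$. These limits apply unless the predictions are accurate enough to be used as they are, and they hold for every covariate design with bounded leverage.

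**Key words:** causal inference; comparison of experiments; high-dimensional logistic regression; imputation; semi-supervised learning; surrogate outcomes.

## 1. Introduction

In studies of electronic health records, a treatment $T$ and baseline covariates $X$ are recorded for all $N$ patients in a cohort. A binary outcome $Y$ is known only for the $n$ patients whose charts were reviewed, but it can be predicted from surrogates $W$ such as billing codes. It would be convenient to impute $Y$ once and pass the file to any investigator who needs it. Cheng, Ananthakrishnan and Cai (2021) noted that analyses of such a file may be biased, and they resolved the difficulty for one analysis. By adding a utility covariate to the imputation model, they made a weighting estimator of the average treatment effect (ATE) robust to misspecification of that model. They left open the case where the numbers of covariates and surrogates grow with $n$.

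Later work has widened the range of estimands and nuisance estimators, in semi-supervised causal inference (Chakrabortty and Dai, 2022; Kallus and Mao, 2025) and in prediction-powered inference (Angelopoulos et al., 2023; Miao and Lu, 2024; Ji, Lei and Zrnic, 2025). The gain is often summarized by an effective sample size $n/\kappa$, where $\kappa$ is the unexplained fraction of variance (Chen, Guo and Li, 2026). These methods correct each analysis separately, and they do not supply a dataset of that size. Multiple imputation does supply data, but its validity depends on the relation between the imputer's model and the analyst's procedure (Meng, 1994).

Validity for all analyses is a comparison of experiments in the sense of Le Cam (1964). Grama and Nussbaum (1998) related smooth binary regression to a normal experiment in this sense. For a multinomial model with $p$ cells, the normal approximation of Carter (2002) requires $p$ to be of smaller order than $\sqrt n$. Without side information, a sample from a typical $p$-dimensional model can be enlarged by only about $n/\sqrt p$ observations (Axelrod et al., 2022). Lou, Bresler and Pananjady (2024) transform one known noise distribution into another through signed kernels. Our setting differs in that (1) the distribution of the prediction errors is unknown and unrestricted, and (2) the covariates have no product or local structure and may far outnumber $\sqrt n$.

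In this paper we determine how many valid labels can be imputed. Up to a factor $n^{o(1)}$, the answer is
$$\max\Big\{\,n,\ \kappa^{-2},\ \min\Big(\frac n\kappa,\frac{n^2}{p}\Big)\Big\}. \tag{1}$$
The first two terms are attained by releasing the reviewed labels or the rounded predictions. The third is our main result, and its constant is sharp when $p\le\kappa n^{1-\epsilon}$. Sections 2.1–2.2 set up the problem and Sections 2.3–2.4 describe the imputation. Sections 2.5–2.6 give its guarantees and the matching lower bounds, and Section 3 discusses limitations. All proofs are in the Web Appendices.

## 2. Method

### 2.1 Notations and Framework

We condition on $(X_i,T_i)$, $i=1,\dots,N$, so the covariate distribution and the propensity score need no model. Let $a_i\in\mathbb R^p$ be features of $(X_i,T_i)$ whose span contains the constant. They may include the treatment, interactions and basis expansions. We standardize them so that $N^{-1}\sum_i a_ia_i^{\top}=I$. With $|\cdot|$ the Euclidean norm and $B\ge2$ fixed, we assume
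$$\max_i|a_i|^2\le Bp,\qquad N\le n^B. \tag{2}$$
The first condition says that no record has more than $B$ times the average leverage. With $g(u)=1/(1+e^{-u})$, the outcome model is
$$\mu_i=\mathbb P(Y_i=1)=g(a_i^\top\beta),\qquad \max_i|a_i^\top\beta|\le B. \tag{3}$$

Every record has a score $S_i\in[0,1]$ computed from $(X_i,T_i,W_i)$, for example by a phenotyping algorithm trained on separate records. The triples $(W_i,S_i,Y_i)$ are independent. Their joint distribution $P$ is restricted only by (3), so $W_i$ may have any dimension and $S_i$ may be miscalibrated. We observe every $(W_i,S_i)$, and we observe $Y_i$ on an independent, uniformly random set $\mathscr L$ of $n$ records.

To measure the quality of the score, define
$$\mathcal I(\beta)=\frac1N\sum_i\mu_i(1-\mu_i)a_ia_i^\top,\qquad \Omega=\frac1N\sum_i\mathbb E(Y_i-S_i)^2a_ia_i^\top .$$
Let $\kappa(P)$ be the smallest $\kappa$ with $\Omega\preceq\kappa\,\mathcal I(\beta)$. For $0<\kappa\le1$, let $\mathcal M(\kappa)$ contain the distributions satisfying (3) and $\mathbb E(Y_i-S_i)^2\le\kappa\mu_i(1-\mu_i)$ for all $i$. Every $P\in\mathcal M(\kappa)$ has $\kappa(P)\le\kappa$. Limits are taken as $n\to\infty$ along any sequence of designs satisfying (2).

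### 2.2 Target Distribution

A real review of $m$ charts produces $\{J,(Y_j)_{j\in J}\}$, where $J$ is a uniformly random set of $m$ records. Denote its distribution by $Q_m$. An imputation is a randomized rule that maps the observed data to a set $J$ and binary labels $(Y_j^\dagger)_{j\in J}$. Denote the distribution of its output by $Q^\dagger$, and define
$$\mathrm{Err}(m,\kappa)=\inf_{\text{imputations}}\ \sup_{P\in\mathcal M(\kappa)}d_{TV}(Q^\dagger,Q_m).$$

Consider any analysis of the released labels and the covariates and treatments of the whole cohort. The distribution of its result differs from that under real labels by at most $d_{TV}(Q^\dagger,Q_m)$. Coverage, size and power are therefore preserved up to this error, even for irregular estimators and for analyses chosen after looking at the file.

### 2.3 A Robust Normal Summary

Drawing labels from a fitted model would add sampling noise on top of estimation error. We instead make the estimation error serve as the sampling noise of the imputed labels. This requires an estimate whose entire $p$-dimensional distribution is known.

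The first step estimates $\vartheta=N^{-1}\sum_ia_i\mu_i$. Let $U_j$ be the values of $a_i(Y_i-S_i)$ on a Poisson number of randomly drawn records. The mean number of draws, $\ell$, is slightly below $n$. Let $K$ be a pilot upper bound on $\mathbb EU_jU_j^\top$. For small $\eta>0$ we form
$$Z=\frac1N\sum_{i=1}^Na_iS_i+\frac1\ell\Big[\sum_jG_jU_j+\mathcal N\Big\{0,\ (1+4\eta)\ell K-\sum_jH_jU_jU_j^\top\Big\}\Big]. \tag{4}$$
The pairs $(G_j,H_j)$ are independent copies of a bounded pair $(G,H)$. For a large integer $r$, this pair satisfies
$$\mathbb E\exp(tG-t^2H/2)=1+t+O(t^{r+1}),\qquad H\ge0,\qquad \mathbb EH\le1+\eta. \tag{5}$$

Moment-matching multipliers are familiar from the wild bootstrap (Mammen, 1993). Here they cancel the non-normality of the data rather than imitate it. Drawing the variance adjustment $H$ jointly with $G$ allows rare large values to cancel any fixed number of cumulants at almost no cost in variance. As a result, $Z$ is close in total variation to $\mathcal N(\vartheta,V)$ with $V$ known, whatever the distribution of the prediction errors.

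### 2.4 From the Normal Summary to Labels

The second step converts $Z$ into a normal estimate of $\beta$. Inverting the nonlinear map $\beta\mapsto\vartheta$ at $Z$ would introduce bias and destroy normality. We instead run gradient descent on the unknown *mean* of a normal vector, removing the nonlinear remainder at each iteration. This step uses Gaussian data splitting (Rasines and Young, 2023) and is related in purpose to iterated bias reduction (Koltchinskii, 2022).

The third step generates labels one at a time. After each label, the normal estimate is replaced by a slightly less precise one, whose error is again centered normal given that label. The precision lost is random, and on average it barely exceeds the Fisher information of one observation.

### 2.5 Validity and Yield of the Imputations

Fix $\epsilon,\eta\in(0,1)$, and let the user choose a floor $\kappa_0=\kappa_0(n)\le1$ such that
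$$p\le\kappa_0n^{1-\epsilon},\qquad np/\kappa_0=o(N). \tag{6}$$
For fixed $p$ and $\kappa_0$, this is the usual semi-supervised condition $n/N\to0$. When $N\ge n^2$, the second condition follows from the first.

The procedure chooses the number of labels $\widehat m$ from the data. We show in Web Appendix B (Theorem 1) that, uniformly over all $P$ satisfying (3),
$$d_{TV}\big(Q^\dagger,\ \mathbb E\,Q_{\widehat m}\big)\to0,\qquad \mathbb P\Big[\widehat m\ge\frac{(1-\eta)n}{\max\{\kappa(P),\kappa_0\}}\Big]\to1. \tag{7}$$
Here $\mathbb E\,Q_{\widehat m}$ describes a real chart review whose size is drawn independently from the distribution of $\widehat m$. A poor score thus reduces the number of labels but does not affect their validity.

For the ATE, let $U_\pi$ be the signed inverse propensity weight. Take any estimator with asymptotic variance $\mathbb E\{U_\pi^2\mu(1-\mu)\}/m$ under $m$ real labels. Applied unchanged to $(1-\eta)n/\kappa$ imputed labels, it has asymptotic variance $\kappa\,\mathbb E\{U_\pi^2\mu(1-\mu)\}/\{(1-\eta)n\}$. Suppose $S=\mathbb E(Y\mid X,T,W)$ and the unexplained fraction of variance equals $\kappa$ at every $(X,T)$. Apart from the factor $1-\eta$, this variance is then the efficiency bound of Cheng et al. (2021).

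### 2.6 Efficiency Considerations

If $\kappa^2m\to0$, the rounded scores are already valid labels. Suppose instead that $\kappa^2m/\log N\to\infty$. We show in Web Appendix C (Theorem 2) that, for every design satisfying (2), no imputation is valid when $m\ge(1+\eta)n/\kappa$. We also show that, for $p\to\infty$,
$$\frac{m}{(n+n^2/p)\log N}\to\infty\quad\Longrightarrow\quad\mathrm{Err}(m,\kappa)\to1 .$$
Both bounds hold even if the distribution of the surrogates is known, as in the ideal semi-supervised model of Cheng et al. (2021). Together with (7), they give (1) (Corollary 1).

The limit $n^2/p$ is not visible in variance calculations. Only about $n\kappa$ of the reviewed charts may correct the score. When $n\kappa$ is much smaller than $p$, labels that carry the right signal must lean so heavily on those charts that they can be told apart from real labels. The proof adapts the tracing and score attacks of the privacy literature (Dwork et al., 2015; Cai, Wang and Zhang, 2023).

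## 3. Discussion

The effective sample size $n/\kappa$ can be delivered as an ordinary dataset when there are somewhat fewer covariates than prediction errors in the reviewed charts. Beyond that point, the number of covariates limits the yield. Some outcome model is necessary. With $p=N\ge n^{1+\epsilon}$, Theorem 2(c) rules out any unbounded gain unless the score is nearly perfect.

Several limitations remain. The bounds in the $n^2/p$ regime differ by a factor $n^{o(1)}$, and we have not determined the yield when $N$ is below $mp$. The yield is set by the least predictable direction, so a method tailored to one estimand can be more precise for that estimand. The imputed labels replace the surrogates and the reviewed labels, and should not be analyzed jointly with either. Finally, the results are asymptotic, the constants in our construction are large, and we have not studied its numerical performance.

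---

# Supporting Information

Web Appendix A constructs the multipliers and the three operations used by the imputation. Web Appendix B combines them to prove (7). Web Appendix C proves the lower bounds.

Throughout, $r=\lceil50/\epsilon\rceil$, $\eta$ is small in terms of $B$, and $n$ is large. The operator norm is $\|\cdot\|$. Constants $C,c>0$ may depend on $(B,\epsilon,\eta)$, while the constant in $O(\eta)$ depends only on $B$. "With high probability" (whp) means with probability $1-O(n^{-1})$.

To *produce* a variable is to generate it by a randomized rule that does not involve unknown parameters. Total variation errors add when such rules are composed, so after each step we may replace the output by its ideal version. If a step cannot be carried out, the procedure stops and releases no labels.

Let $c_0=g'(B+2)$. Fix a smooth $\tilde g$ that equals $g$ on $[-B-1,B+1]$, satisfies $c_0\le\tilde g'\le1/4$, and has bounded derivatives of each positive order. Define
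$$\Theta(b)=\frac1N\sum_ia_i\tilde g(a_i^\top b),\qquad \mathcal I(b)=\nabla\Theta(b),\qquad \rho_b(\theta)=\Theta(\theta)-\Theta(b)-\mathcal I(b)(\theta-b).$$
This extends the earlier definition of $\mathcal I(\beta)$. We have $\Theta(\beta)=\vartheta$, $|\beta|\le B$ and $c_0I\preceq\mathcal I(b)\preceq I/4$. Standardization also gives, for any reals $e_i$,
$$\Big|N^{-1}\sum_ia_ie_i\Big|^2\le N^{-1}\sum_ie_i^2. \tag{8}$$

We use two standard facts.

**(F1)** Let $M_j$ be independent positive semidefinite $p\times p$ matrices with $\|M_j\|\le\delta$ and $\|\sum_j\mathbb EM_j\|\le2$. For $0<x\le1$,
$$\mathbb P\Big\{\Big\|\sum_j(M_j-\mathbb EM_j)\Big\|>x\Big\}\le2p\,e^{-x^2/(5\delta)}.$$
This follows from Tropp (2012, Theorem 1.4). It extends to a Poisson number of iid terms, as a limit of Bernoulli-thinned sums.

**(F2)** From $Z\sim\mathcal N(\theta,V)$ one can produce independent $\mathcal N(L_j\theta,\Sigma_j)$ vectors whenever $\sum_jL_j^\top\Sigma_j^{-1}L_j\preceq V^{-1}$. To do so, stack the $L_j$ into $L$, put $\Sigma=\mathrm{diag}(\Sigma_j)$, and return $LZ+\mathcal N(0,\Sigma-LVL^\top)$.

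## Web Appendix A: Supporting Lemmas

Let $\mathrm{He}_k$ be the Hermite polynomials, defined by $e^{tx-t^2/2}=\sum_kt^k\mathrm{He}_k(x)/k!$.

**Lemma 1.** *Let $\eta'\in(0,1)$ and $R(t)=1+\sum_{k=3}^rR_kt^k$ with $|R_k|\le C_0$. There is a finitely supported pair $(G,H)$, bounded by a constant depending only on $(r,C_0,\eta')$, such that $H\ge0$, $\mathbb EH=\eta'$ and*
$$\mathbb E\exp(tG-t^2H/2)=R(t)+O(t^{r+1}).$$
*In particular, a pair satisfying (5) exists.*

*Proof.* Let $\Gamma$ have the $(r+1)$-point Gauss–Hermite distribution, which matches the standard normal moments up to order $2r+1$. Then $\mathbb E\,\mathrm{He}_j(\Gamma)\mathrm{He}_k(\Gamma)=k!\,1(j=k)$ for $j,k\le r$.

Take $\lambda\ge1$ and $\omega=\eta'/\lambda^2$. Let $\Gamma'$ have density
$$1+\omega^{-1}\sum_{k=3}^rR_k\lambda^{-k}\mathrm{He}_k$$
relative to $\Gamma$. This function has mean one. It is positive on the support of $\Gamma$ for large $\lambda$, because $\omega^{-1}\lambda^{-k}\le1/(\eta'\lambda)$ when $k\ge3$.

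Set $(G,H)=(\lambda\Gamma',\lambda^2)$ with probability $\omega$, and $(G,H)=(0,0)$ otherwise. Then $\mathbb EH=\eta'$. For $1\le k\le r$, the coefficient of $t^k$ in $\mathbb E\exp(tG-t^2H/2)$ is $\omega\lambda^k\mathbb E\,\mathrm{He}_k(\Gamma')/k!=R_k$, where $R_1=R_2=0$.

For (5), let $R$ be the Taylor polynomial of $(1+t)e^{-t+t^2/2}=1+O(t^3)$, take $\eta'=\eta$, and use the pair $(1+G,1+H)$. ∎

**Lemma 2.** *Let $U,U_1,U_2,\dots$ be iid in $\mathbb R^p$, with $p\le n$, and let $1\le\ell\le n^2$. Suppose a known positive definite $K$ satisfies $\mathbb EUU^\top\preceq K$ and $U^\top K^{-1}U\le\ell n^{-\epsilon/3}$ almost surely. Take a Poisson$(\ell)$ number of terms, with independent multipliers satisfying (5). Then*
$$\frac1\ell\Big[\sum_jG_jU_j+\mathcal N\Big\{0,(1+4\eta)\ell K-\sum_jH_jU_jU_j^\top\Big\}\Big]$$
*is well defined whp and is within total variation $O(n^{-1})$ of $\mathcal N\{\mathbb EU,(1+4\eta)K/\ell\}$.*

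*Proof.* We use a Lindeberg interpolation. After a linear change of variables, $\ell K=I$ and $|U|^2\le\delta:=n^{-\epsilon/3}$. Let the terms arrive as a unit-rate Poisson process on $[0,\ell]$. Summing over arrivals up to time $t$, put
$$\Xi_t=\sum G_jU_j+(\ell-t)\mathbb EU,\qquad M_t=\sum H_jU_jU_j^\top.$$
Since $\mathbb EM_t\preceq(1+\eta)I$, (F1) gives $M_t\preceq(1+2\eta)I$ except with probability $2pe^{-c/\delta}$.

For measurable $f$ with $|f|\le1$, define
$$F(y,M)=\mathbb Ef\big[y+\mathcal N\{0,(1+4\eta)I-M\}\big]\quad\text{if }M\preceq(1+3\eta)I,$$
and $F(y,M)=0$ otherwise. The smoothing covariance is at least $\eta I$. Hence the directional derivatives in $y$ satisfy $|\partial_U^kF|\le C\delta^{k/2}$ for $k\le2r+2$.

Let $\phi(t)=\mathbb EF(\Xi_t,M_t)$. With $(U,G,H)$ an independent copy,
$$\phi'(t)=\mathbb E\big\{F(\Xi_t+GU,M_t+HUU^\top)-F(\Xi_t,M_t)-\partial_UF(\Xi_t,M_t)\big\}.$$

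Suppose $M\preceq(1+2\eta)I$. Then $x\mapsto F(y+xGU,M+x^2HUU^\top)$ is smooth on $[0,1]$. By the heat equation, differentiating $F$ in $M$ along $UU^\top$ acts as $-\partial_U^2/2$. The $k$th Taylor coefficient of this function at zero is therefore $\partial_U^kF(y,M)$ times the coefficient of $x^k$ in $\exp(xG-x^2H/2)$. Each term of its $(r+1)$th derivative contains at least $r+1$ factors $\partial_U$, so that derivative is $O(\delta^{(r+1)/2})$.

By (5), averaging the Taylor polynomial over $(G,H)$ leaves exactly $F+\partial_UF$. Thus
$$|\phi(\ell)-\phi(0)|\le C\ell\big(\delta^{(r+1)/2}+pe^{-c/\delta}\big)=O(n^{-1}).$$
Finally, $\phi(0)$ is the mean of $f$ under $\mathcal N\{\ell\,\mathbb EU,(1+4\eta)I\}$. Up to $O(n^{-1})$, $\phi(\ell)$ is the mean of $f$ at the bracketed vector. ∎

**Lemma 3.** *Let $b$ and $s$ be known, with $n^{-2}\le s^2\le n^{-\epsilon/2}/p$, and suppose $\max_i|a_i^\top(\theta-b)|\le n^{-\epsilon/5}$. From $\mathcal N(\theta,s^2I)$ one can produce $\mathcal N\{\rho_b(\theta),s^2(\log n)^{-2}I\}$ up to total variation $O(n^{-1})$.*

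*Proof.* Put $h_i=a_i^\top(\theta-b)$, $\lambda=(\log n)^3$ and $\ell=1/(2\lambda s^2)$. Draw a Poisson$(\ell)$ number of indices $i_j$ uniformly from $\{1,\dots,N\}$. By (F1), $\lambda\sum_ja_{i_j}a_{i_j}^\top\preceq s^{-2}I$ whp. On that event, (F2) produces conditionally independent $w_j\sim\mathcal N(\lambda^{1/2}h_{i_j},1)$. Up to error $O(n^{-1})$, we may therefore treat the pairs $(i_j,w_j)$ as iid.

For a generic pair $(i,w)$, set
$$U=a_i\,1(|w|\le\log n)\sum_{k=2}^r\frac{\tilde g^{(k)}(a_i^\top b)}{k!}\,\lambda^{-k/2}\mathrm{He}_k(w).$$
We have $\mathbb E\{\lambda^{-k/2}\mathrm{He}_k(w)\mid i\}=h_i^k$. Since $|\lambda^{1/2}h_i|\le1$, the truncation changes this by $O(n^{-10})$. Taylor's theorem and (8) then give $|\mathbb EU-\rho_b(\theta)|\le Cn^{-10}$.

The sum starts at $k=2$, so $\mathbb EUU^\top\preceq K:=C_1\lambda^{-2}I$ for a known constant $C_1$. Moreover,
$$U^\top K^{-1}U/\ell\le Cps^2(\log n)^{2r+3}\le n^{-\epsilon/3}.$$
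Lemma 2 now produces a normal vector with mean $\mathbb EU$ and known covariance $O(s^2/\lambda)I$. Add noise to bring this covariance to $s^2(\log n)^{-2}I$. The error in the mean costs at most $Cn^{-10}s^{-1}\log n$ in total variation. ∎

**Lemma 4.** *Let $u$, $a$ and a positive definite $A$ be known, with $|u|\le B+1$ and $t:=a^\top A^{-1}a\le n^{-\epsilon/2}$. Suppose $h=a^\top\theta$ satisfies $|h|\le n^{-\epsilon/5}$. From $Z\sim\mathcal N(A\theta,A)$ one can produce, up to total variation $O(n^{-10})$, a triple $(Y^\dagger,\tau,Z^+)$ with the following properties.*

1. *The distribution of $(Y^\dagger,\tau)$ depends only on $(u,h)$. It satisfies $0\le\tau\le C$, $\mathbb E\tau\le(1+\eta)g'(u)$ and $\mathbb P(Y^\dagger=1)=g(u+h)+O(n^{-10})$.*
2. *Given $(Y^\dagger,\tau)$, we have $Z^+\sim\mathcal N(A^+\theta,A^+)$, where $A^+=A-\tau aa^\top$.*

*Proof.* Let $P_h(y)$ be the Bernoulli$\{g(u+h)\}$ mass function and $\Psi(u)=\log(1+e^u)$. Then
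$$P_h(y)=P_0(y)\exp\big[\{y-g(u)\}h-g'(u)h^2/2\big]R(h),$$
where
$$R(h)=\exp\{\Psi(u)+g(u)h+g'(u)h^2/2-\Psi(u+h)\}=1+O(h^3).$$
Apply Lemma 1 to the Taylor polynomial of $R$, with $\eta'=\eta c_0/2$. Let $l=(y,G,H)$ range over the possible values, with probabilities $w_l$ under which $y\sim P_0$ is independent of $(G,H)$. Define
$$d_l=y-g(u)+G,\qquad\tau_l=g'(u)+H,\qquad q_l(x)=w_l\exp(d_lx-\tau_lx^2/2).$$
Summing $q_l(h)$ over the $l$ with a given $y$ yields $P_h(y)+O(|h|^{r+1})$. The entire function $q=\sum_lq_l$ therefore agrees with $1$ to order $r$ at zero. Since $d_l$ and $\tau_l$ are bounded,
$$|q(x)-1|\le C|x|^{r+1}e^{C|x|^2},\qquad x\in\mathbb C. \tag{9}$$

Write $A_l=A-\tau_laa^\top$, which is positive definite because $\tau_lt<1$. Let $f_{A,\theta}$ be the $\mathcal N(A\theta,A)$ density, so that $f_{A,\theta}(z)=f_{A,0}(z)\exp(\theta^\top z-\theta^\top A\theta/2)$. The positive functions
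$$k_l(z)=w_lf_{A_l,0}(z-d_la)/f_{A,0}(z)$$
do not involve $\theta$, and they satisfy
$$k_l(z)f_{A,\theta}(z)=q_l(h)f_{A_l,\theta}(z-d_la). \tag{10}$$
Our rule draws $l$ with probability $k_l(Z)/k(Z)$, where $k=\sum_lk_l$. It returns $(y,\tau_l,Z-d_la)$.

The joint density of $(l,Z)$ under this rule differs from (10) by $\mathbb E|k(Z)-1|$ in $L^1$. To bound this, put $\widehat h=a^\top A^{-1}z$ and let $\Gamma_1,\Gamma_2$ be independent standard normal variables. The Sherman–Morrison formula and a Gaussian integral give
$$k_l(z)=\frac{w_l}{\sqrt{1-\tau_lt}}\exp\Big\{\frac{d_l\widehat h-\tau_l\widehat h^2/2-d_l^2t/2}{1-\tau_lt}\Big\}=\mathbb E\,q_l(\widehat h+\mathrm i\sqrt t\,\Gamma_2).$$
Since $a^\top A^{-1}Z\sim\mathcal N(h,t)$, (9) implies
$$\mathbb E|k(Z)-1|\le\mathbb E\big|q\{h+\sqrt t(\Gamma_1+\mathrm i\Gamma_2)\}-1\big|\le C(|h|+\sqrt t)^{r+1}=O(n^{-10}).$$

Now normalize (10) by its total mass $q(h)=1+O(n^{-10})$. Under the resulting distribution, property 2 holds exactly. The index $l$ has probability $q_l(h)/q(h)=w_l\{1+o(1)\}$, which gives property 1. ∎

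## Web Appendix B: Validity and Yield of the Imputations

**Theorem 1.** *Fix $B$ and $\epsilon,\eta\in(0,1)$, and assume (2) and (6). There is an imputation, using polynomially many real-arithmetic operations and random draws, that satisfies (7) uniformly over all $P$ obeying (3). In particular, $\mathrm{Err}(m,\kappa)\to0$ whenever $m\le(1-\eta)n/\max(\kappa,\kappa_0)$.*

*Proof.* Write $\bar\kappa=\max\{\kappa(P),\kappa_0\}$. Since $\Omega\preceq I$, we have $\bar\kappa\le1/c_0$. It suffices to obtain (7) with $1-O(\eta)$ in place of $1-\eta$.

*Step 1: a normal estimate of $\vartheta$.* Condition on all $N$ triples $(W_i,S_i,Y_i)$, and order $\mathscr L$ at random. This lets us simulate $n$ iid uniform draws from the cohort, all of them labeled. After $j$ distinct records have appeared, we repeat one of them uniformly with probability $j/N$, and otherwise take the next member of $\mathscr L$.

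The corresponding vectors $U=a_i(Y_i-S_i)$ are iid, with second moment $\Omega_N=N^{-1}\sum_i(Y_i-S_i)^2a_ia_i^\top$. Let $\widehat\Omega$ be their empirical second moment over the first $\lfloor\eta n\rfloor$ draws. Set
$$K=\widehat\Omega+\eta(\|\widehat\Omega\|+\kappa_0)I.$$

Apply (F1) first to $\Omega_N/\bar\kappa$, and then conditionally to $\widehat\Omega/\bar\kappa$. By (6), the summands have norm $O(n^{-\epsilon})$. Hence whp both $\|\Omega_N-\Omega\|$ and $\|\widehat\Omega-\Omega_N\|$ are at most $\eta^2\bar\kappa$. Since $c_0\kappa(P)\le\|\Omega\|\le\kappa(P)/4$, it follows that
$$\Omega_N\preceq K,\qquad\eta\kappa_0I\preceq K\preceq\{1+O(\eta)\}\bar\kappa\,\mathcal I(\beta).$$

Form (4) from the remaining draws with $\ell=(1-2\eta)n$. There are enough draws whp, and $U^\top K^{-1}U/\ell=O(n^{-\epsilon})$. By Lemma 2, $Z$ is within $O(n^{-1})$ of $\mathcal N(N^{-1}\sum_ia_iY_i,V)$, where $V=(1+4\eta)K/\ell$.

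We have $\mathbb E|N^{-1}\sum_ia_iY_i-\vartheta|^2\le p/(4N)$ and $V\succeq(\eta\kappa_0/n)I$. Replacing the mean by $\vartheta$ therefore costs $O[\{np/(\kappa_0N)\}^{1/2}]=o(1)$ in total variation. The rest of the procedure uses only $Z$, $V$ and the design. We may thus condition on $V$ and assume
$$Z\sim\mathcal N(\vartheta,V),\qquad\frac{\eta\kappa_0}nI\preceq V\preceq\{1+O(\eta)\}\frac{\bar\kappa}n\mathcal I(\beta). \tag{11}$$

*Step 2: a normal estimate of $\beta$.* Define $\theta_0=0$ and $\theta_{k+1}=\theta_k-\Theta(\theta_k)+\vartheta$. This map has fixed point $\beta$ and Lipschitz constant at most $1-c_0$. Hence $|\theta_{k_*}-\beta|\le Bn^{-4}$ for $k_*=\lceil4c_0^{-1}\log n\rceil$.

Fix $\alpha\in(0,1/2)$ with $(1-c_0)^2/(1-2\alpha)+2\alpha\le1$, and put $s^2=k_*\|V\|/(\eta\alpha)$. By (6) and (11), $s^2\ge n^{-2}$ and $ps^2\le Cn^{-\epsilon}\log n$. Using (F2), split $Z$ into independent vectors
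$$Z'\sim\mathcal N\{\vartheta,V/(1-\eta)\},\qquad Z_1,\dots,Z_{k_*}\sim\mathcal N(\vartheta,\alpha s^2I).$$

We show by induction that $Z_1,\dots,Z_k$ produce $\mathcal N(\theta_k,s^2I)$, up to error $O(k/n)$. For $k=0$ this is pure noise. Given such a vector at stage $k$, split it into three independent vectors with mean $\theta_k$. The first two, $b$ and $b'$, have covariance $s^2I/\alpha$. The third, $Z^\circ$, has covariance $s^2I/(1-2\alpha)$.

By (2) and a union bound, $\max_i|a_i^\top(\theta_k-b)|\le n^{-\epsilon/5}$ whp. Condition on such a $b$. Lemma 3, applied to $b'$, produces a normal vector $\zeta$ with mean $\rho_b(\theta_k)$ and covariance at most $\alpha s^2I$. The vector
$$Z^\circ-\Theta(b)-\mathcal I(b)(Z^\circ-b)-\zeta+Z_{k+1}$$
is then normal with mean $\theta_{k+1}$. Its covariance is known, and is at most $s^2I$ by the choice of $\alpha$. Adding noise gives $\mathcal N(\theta_{k+1},s^2I)$. This distribution does not depend on $b$, which completes the induction.

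At $k=k_*$ we obtain $\mathcal N(\beta,s^2I)$, independent of $Z'$, up to error $o(1)$. Split it into independent $b,b'\sim\mathcal N(\beta,2s^2I)$. Condition on this new $b$ and write $\theta=\beta-b$. As before, $\max_i|a_i^\top\theta|\le n^{-\epsilon/5}$ whp, which implies $\|\mathcal I(b)-\mathcal I(\beta)\|=o(1)$. With $\zeta$ produced from $b'$ by Lemma 3,
$$Z'-\Theta(b)-\zeta\sim\mathcal N\{\mathcal I(b)\theta,V'\},\qquad V'=\frac V{1-\eta}+\frac{2s^2}{(\log n)^2}I .$$

The last term of $V'$ is $o(\|V\|)I$. Let $m_0$ be the largest number with $V'\preceq\mathcal I(b)/m_0$. By (11),
$$\{1-O(\eta)\}\,n/\bar\kappa\le m_0\le n/(\eta\kappa_0). \tag{12}$$
In particular, $m_0\ge cn$, $m_0=o(n^2)$ and $m_0=o(N)$. Add noise to reach covariance $\mathcal I(b)/m_0$, and multiply by $m_0$. The result has distribution $\mathcal N(A\theta,A)$ with $A=m_0\mathcal I(b)$.

*Step 3: the labels.* Select records by independent indicators $\chi_i$ with mean $(1-4\eta)m_0/N$. Apply Lemma 4 to each selected record in turn, with $a=a_i$ and $u=a_i^\top b$. Pass the updated pair $(Z^+,A^+)$ to the next record. Stop if the current matrix ever fails to dominate $\eta A$. Until then, the quantity $t$ in Lemma 4 is at most $Bp/(\eta c_0m_0)\le n^{-\epsilon/2}$, as required.

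In the ideal version of this process, the state is normal given all previous pairs $(Y_i^\dagger,\tau_i)$. By property 1, these pairs can be generated independently of one another and of the $\chi_i$. The matrix $\sum_i\chi_i\tau_ia_ia_i^\top$ has mean at most
$$(1+\eta)(1-4\eta)A\preceq(1-3\eta)A.$$
After conjugation by $A^{-1/2}$, its summands have norm $O(n^{-\epsilon})$. By (F1), it is at most $(1-2\eta)A$ whp, in which case the process never stops.

Whp the number of selected records lies between $\widehat m:=\lfloor(1-5\eta)m_0\rfloor$ and $n^2$. The errors from Lemma 4 then total $O(n^{-8})$. So, up to $o(1)$, the labels are independent Bernoulli variables with means $g(a_i^\top b+a_i^\top\theta)=\mu_i$.

Release a uniformly random subset of $\widehat m$ selected records. Conditional on $(V,b)$, which determine $\widehat m$, the output is within $o(1)$ of $Q_{\widehat m}$. With (12), this proves (7). For a fixed smaller $m$, release a random subset of size $m$. ∎

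**Remark.** Model (3) is needed only for the mean in Step 1 and for the target distribution in Step 3. Suppose instead that $N^{-1}\sum_i\{\mu_i-g(a_i^\top\beta)\}^2=o(\kappa_0/n)$ for some $\beta$ with $\max_i|a_i^\top\beta|\le B$, and define $\kappa(P)$ using $\nabla\Theta(\beta)$. By (8) and (11), replacing the mean by $\Theta(\beta)$ costs $o(1)$. By (12), the squared Hellinger distance between the two target distributions is also $o(1)$. Theorem 1 therefore extends to sieve approximations of this accuracy.

## Web Appendix C: Lower Bounds

**Theorem 2.** *Take any sequence of designs satisfying (2). Let $\kappa\le1$, $m\le N$ and $\kappa^2m/\log N\to\infty$, and fix $\epsilon,\eta>0$.*

*(a) If $m\ge(1+\eta)n/\kappa$, then $\liminf\mathrm{Err}(m,\kappa)>0$.*

*(b) If $p\to\infty$ and $m/\{(n+n^2/p)\log N\}\to\infty$, then $\mathrm{Err}(m,\kappa)\to1$.*

*(c) If $p\ge n^{1+\epsilon}$ and $m/n\to\infty$, then $\mathrm{Err}(m,\kappa)\to1$.*

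*Proof.* For $\omega\in(0,1]$, let $S_i=W_i$ take the values $0$, $1$ and $1/2$ with probabilities $(1-\omega)/2$, $(1-\omega)/2$ and $\omega$. If $W_i\in\{0,1\}$, let $Y_i=W_i$. If $W_i=1/2$, let $Y_i$ be Bernoulli with mean $\xi_i(\beta)$, defined as
$$1/2+\{g(a_i^\top\beta)-1/2\}/\omega\quad\text{clipped to }[1/4,3/4].$$
Call this distribution $P_\beta$. When no clipping occurs, $\mu_i=g(a_i^\top\beta)$. In all cases $\mathbb E(Y_i-S_i)^2=\omega/4$, and the distribution of the surrogates does not depend on $\beta$.

*Part (a).* Put $\Delta=m^{-1/2}$ and $\omega=\kappa(1-4\Delta^2)$. Choose $\beta_\pm$ with $g(a_i^\top\beta_\pm)=1/2\pm\Delta$ for all $i$. Since $\Delta/\omega\to0$, there is no clipping, and $P_{\beta_\pm}\in\mathcal M(\kappa)$.

The Hellinger affinity between the two distributions of the observed data is
$$\big\{1-\omega+\omega(1-4\Delta^2/\omega^2)^{1/2}\big\}^n=\exp\big[-\{2+o(1)\}n/(\kappa m)\big]\ge e^{-2/(1+\eta)}-o(1).$$
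The affinity between the two targets is $(1-4\Delta^2)^{m/2}\to e^{-2}$. A randomized rule cannot decrease affinity, and affinity is uniformly continuous in total variation. The two outputs therefore cannot both approach their targets.

*Part (b).* Put $\omega=\kappa/2$. Choose $L\to\infty$ with $L\le\min(p,\log N)$ and $L\log N=o(\kappa^2m)$. Draw $\beta\sim\mathcal N\{0,LI/(mp)\}$. With probability tending to one,
$$0.9L\le m|\beta|^2\le2L,\qquad\max_i|a_i^\top\beta|\le\omega. \tag{13}$$
Under (13) there is no clipping, and $P_\beta\in\mathcal M(\kappa)$.

For a labeled set $\{J,(y_j)\}$, let $D=\sum_{j\in J}(2y_j-1)a_j$. With $M_0=C\{(mp\log N)^{1/2}+p\log N\}$, define the event
$$\mathcal E=\Big\{|D|^2\le\sqrt L\,mp,\ \ \max_{i\le N}|a_i^\top D|\le M_0\Big\}.$$
We show that $\mathcal E\cap\{\beta^\top D\ge L/4\}$ separates real labels from imputed ones.

First consider real labels, for a fixed $\beta$ satisfying (13). Here $\mathbb ED=(m/N)\sum_ia_i\tanh(a_i^\top\beta/2)$, so (8) gives $|\mathbb ED|\le m|\beta|/2$. Sampling without replacement does not increase variance. Hence
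$$\mathbb E|D|^2\le2mp,\qquad\mathbb E\beta^\top D\ge0.4L,\qquad\mathrm{var}(\beta^\top D)\le2L.$$

Each $a_i^\top D$ is a sum of $m$ terms bounded by $Bp$, with average second moment $|a_i|^2\le Bp$. Its mean is $O\{(mpL)^{1/2}\}$. By Maclaurin's inequality, its moment generating function is at most that of the corresponding iid sum. Bernstein's inequality and a union bound thus give $\max_i|a_i^\top D|\le M_0$ with probability tending to one. With the Markov and Chebyshev inequalities, we obtain, uniformly under (13),
$$Q_m(\mathcal E,\ \beta^\top D\ge L/4)\to1. \tag{14}$$

Now let $D$ be computed from the output of any imputation, and average over $\beta$. The likelihood $\Lambda(\beta)$ of the observed data is positive and Lipschitz, and the imputation rule does not involve $\beta$. Let $f(x)=\min\{4\max(x,0)/L,1\}$. Gaussian integration by parts in $\beta$, for each fixed dataset and output, gives
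$$\mathbb E\big\{1_{\mathcal E}\,\beta^\top D\,f(\beta^\top D)\big\}=\frac L{mp}\,\mathbb E\Big[1_{\mathcal E}\big\{|D|^2f'(\beta^\top D)+f(\beta^\top D)\,D^\top\nabla\log\Lambda(\beta)\big\}\Big].$$

The vector $\nabla\log\Lambda(\beta)$ is a linear combination of the $a_i$ with $i\in\mathscr L$ and $W_i=1/2$. Its coefficients are at most $1/\omega$ in absolute value, and the expected number of such records is $n\omega$. Hence $\mathbb E\{1_{\mathcal E}|D^\top\nabla\log\Lambda(\beta)|\}\le nM_0$. The left side of the identity is at least $(L/4)\,\mathbb P(\mathcal E,\beta^\top D\ge L/4)$. Therefore
$$\mathbb P(\mathcal E,\ \beta^\top D\ge L/4)\le\frac{16}{\sqrt L}+\frac{4nM_0}{mp}. \tag{15}$$

The last term is $O[\{n^2\log N/(mp)\}^{1/2}+n\log N/m]$, which tends to zero. Comparing (14) with (15), some $\beta$ satisfying (13) has $d_{TV}(Q^\dagger,Q_m)\ge1-o(1)$. The $o(1)$ term does not depend on the imputation.

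*Part (c).* Where $m>n^{1+\epsilon/2}$, part (b) applies. Otherwise $m/p\le n^{-\epsilon/2}$, and we replace Bernstein's inequality by Bennett's. For $C\ge3$ it gives
$$Q_m\big(|a_i^\top D-\mathbb Ea_i^\top D|>Cp\big)\le2(m/p)^{C/(2B)}.$$
This is at most $N^{-2}$ for a large constant $C$, and $\mathbb Ea_i^\top D=o(p)$. Thus (14) holds with $M_0=2Cp$, and the last term of (15) becomes $O(n/m)\to0$. ∎

**Corollary 1.** *Assume (2) and $N\ge n^2$. Let $p\asymp n^{\gamma_1}$, $\kappa=n^{-\gamma_2}$ and $m=\lfloor n^\gamma\rfloor\le N$, with $\gamma_1,\gamma_2\ge0$. Put*
$$\gamma^*=\max\{1,\ 2\gamma_2,\ \min(1+\gamma_2,\,2-\gamma_1)\}.$$
*Then $\mathrm{Err}(m,\kappa)\to0$ if $\gamma<\gamma^*$, and $\liminf\mathrm{Err}(m,\kappa)>0$ if $\gamma>\gamma^*$.*

*Proof.* If $\gamma<1$, release a random subset of the reviewed labels.

If $\gamma<2\gamma_2$, release $1(S_i\ge1/2)$ on a random set of $m$ records. Each released mean differs from $\mu_i$ by at most $4\mathbb E(Y_i-S_i)^2\le\kappa$. The squared Hellinger distance from $Q_m$ is therefore $O(m\kappa^2)\to0$.

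If $1\le\gamma<\min(1+\gamma_2,2-\gamma_1)$, apply Theorem 1 with $\kappa_0=\max(\kappa,pn^{\epsilon-1})$ and $\epsilon$ sufficiently small.

Conversely, $\gamma>\gamma^*$ implies $\kappa^2m/\log N\to\infty$. If $\gamma>1+\gamma_2$, Theorem 2(a) applies. Otherwise $2\gamma_2<\gamma\le1+\gamma_2$, so $\gamma<2$, while $\gamma>\max(1,2-\gamma_1)$. Hence $\gamma_1>0$, and Theorem 2(b) applies. ∎
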